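# Minimax bounds for the non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean and periodic growth rate, sampled at a Diophantine step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the process $dX_t=(L(t)+a(t)X_t)\,dt+dB^H_t$, where $L=\sum_{i=1}^p\mu_i\phi_i$ and $a$ are $1$-periodic, $\alpha=\int_0^1a>0$, and $B^H$ is a fractional Brownian motion with $\frac12<H<1$. For constant $a$ and a trajectory observed on the whole of $[0,n]$, Belfadli, Es-Sebaiy and Farah [5] estimated $\mu$ at the rate $n^{1-H}$ and $\alpha$ at the rate $e^{\alpha n}$. We determine how far these two hypotheses can be weakened. Assume that the span of the $\phi_i$ contains the constants and that $X$ is sampled with a fixed step. For almost every step, the local asymptotic minimax quadratic risk for $\mu$ is $\lambda_HT_n^{2H-2}$, with explicit $\lambda_H$ and $T_n$. The horizon $T_n$ equals $n$ if $a$ is known to be constant. It is a fraction of $n$ for analytic $a$, a power of $n$ for Gevrey $a$, and only $\frac{\beta+1}{\alpha}\log n$ for $\beta$-Hölder $a$. In the last case the optimal error for $\alpha$ is $n^{-\beta-2+o(1)}$. If the whole trajectory is observed, then $T_n=n$ in all these classes.

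**2010 AMS Classification Numbers:** 60G22; 62C20; 62F12; 62M09; 11K60.

## 1 Introduction

Drift estimation is a classical subject for diffusions (see [13]), and it is now well developed for linear equations driven by fractional Brownian motion (fBm). Periodic coefficients are used in such equations to describe seasonal effects. In practice the data are discrete, and the sampling step need not be commensurate with the period, as with weekly records of an annual cycle. The season may also act on the growth rate as well as on the mean. For an explosive process, any uncertainty about the growth rate is amplified exponentially, so these two features deserve attention.

We study the equation
$$X_0=0,\qquad dX_t=\big(L(t)+a(t)X_t\big)dt+dB_t^H,\quad t\ge0,\tag{1.1}$$
where $B^H$ is a fBm with known index $\frac12\le H<1$. Here $L=\mu\cdot\phi$, with $\mu\in\mathbb R^p$ unknown and $\phi=(\phi_1,\dots,\phi_p)$ a known vector of bounded, $1$-periodic, $L^2([0,1])$-orthonormal functions. The growth rate $a$ is unknown, continuous and $1$-periodic, with mean $\alpha:=\int_0^1a>0$. Put $\bar\phi:=\int_0^1\phi$.

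The closest earlier results are the following.

- *Constant $a<0$.* Consistency and asymptotic normality under continuous observation are proved in [8] for $H=\frac12$ and in [9, 4] for $H>\frac12$. Local minimax bounds for related ergodic models are given in [11, 6].

- *Constant $a>0$.* Belfadli, Es-Sebaiy and Farah [5], and Shevchenko and Woerner [17], studied the least squares estimator based on $\{X_t,\,t\le n\}$. For $H>\frac12$, they showed that $n^{1-H}(\hat\mu_n-\mu)$ converges in law to $\mathcal N(0,\bar\phi\bar\phi^T)$, and that $e^{\alpha n}(\hat\alpha_n-\alpha)$ has a Cauchy-type limit. A coordinate with $\bar\phi_i=0$ converges at the rate $\sqrt n$ [17]. Maximum likelihood for constant $L$ is treated in [14].

- *Periodic $a$.* Dehay [7] considered a Brownian model in which $a$ is known up to a factor, and Aknouche [2] considered explosive periodic autoregressions. In both works the growth rate has finitely many unknown parameters.

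We know of no result on the estimation of $\mu$ when $\alpha>0$ and $a$ is an unknown periodic function. Our aim is to find the best possible accuracy from the observations $X_\Delta,X_{2\Delta},\dots,X_{N\Delta}$, where $\Delta>0$ is fixed and $n=N\Delta\to\infty$.

Suppose that $H>\frac12$, that the span of the $\phi_i$ contains the constants, and that $\Delta$ satisfies the Diophantine condition (D) below, as almost every $\Delta$ does. We prove that the local asymptotic minimax quadratic risk for $\mu$ is $\lambda_HT_n^{2H-2}$, where
$$\lambda_H=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)}$$
and $T_n$ is given, up to equivalence, in the following table. The last column is sharp on the logarithmic scale.

| Class of $a$ | $T_n$ | Optimal error for $\alpha$ |
|---|---|---|
| constant | $n$ | $e^{-\alpha n}$ |
| analytic, Fourier weight $e^{r\lvert l\rvert}$ | $\frac{r}{r+2\alpha\Delta}\,n$ | $e^{-\alpha T_n}$ |
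| Gevrey, weight $e^{r\lvert l\rvert^\gamma}$, $\gamma<1$ | $\frac r\alpha\left(\frac n{2\Delta}\right)^\gamma$ | $e^{-\alpha T_n}$ |
| Hölder of order $\beta$ | $\frac{\beta+1}{\alpha}\log n$ | $n^{-\beta-2}$ |

With a continuous record, the horizon is $n$ in all four rows. Thus either hypothesis of [5], constant growth or continuous observation, can be removed alone without changing the rate for $\mu$. If both are removed, no finite amount of smoothness gives a polynomial rate. This holds even in an arbitrarily small neighbourhood of a constant growth rate. For analytic $a$ we also treat steps with exponentially good rational approximations, and we find that the minimax constant then depends on the arithmetic of $\Delta$.

The mechanism is as follows. Information on $\mu$ enters $\log|X_t|$ through a term of size $e^{-\alpha t}$. To read this term, one must know the periodic part of $\log|X_t|$ to the same accuracy, and it has to be interpolated from later observations, which fall at other phases. The horizon $T_n$ is the time at which the interpolation error overtakes $e^{-\alpha t}$.

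The constant $\lambda_H$ and the weights attaining it are classical [1, 15], and the first row of the table serves as a benchmark. We also borrow the testing method for lower bounds (see [19]), Prony's idea of an annihilating filter, and the sine products of Hardy and Littlewood [10] and Sudler [18].

Section 2 contains the assumptions and the interpolation lemmas. The lower bounds are proved in Section 3, and Section 4 shows that they are attained. The classical facts that we use are stated in the Appendix.

The letters $c,C$ stand for positive constants whose value may vary. These constants and all $o(\cdot)$ terms are uniform over the parameter set $\Theta$ defined below. Inequalities involving $N$ are asserted for $N$ large enough.

## 2 Some properties of the model and of the sampling grid

Write $t_k=k\Delta$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. We use the condition
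$$\inf_{j\ge1}j^{1+\varepsilon}\langle j\Delta\rangle>0\quad\text{for every }\varepsilon>0.\tag{D}$$
It holds for almost every $\Delta$ and, by Roth's theorem, for every algebraic irrational. For irrational $\Delta$ put
$$b:=\limsup_{j\to\infty}j^{-1}\log(1/\langle j\Delta\rangle).$$
Condition (D) implies $b=0$.

The growth rate belongs to a space $\mathcal A$ of real $1$-periodic functions. Throughout, we are in one of three cases.

- **Case 1.** $\mathcal A$ consists of the constants, $\|a\|=|a|$, and $\Delta$ is irrational.
- **Case 2.** $\mathcal A=C^\beta$ with its usual norm, $\beta>0$, and (D) holds. Thus $a$ has $\lceil\beta\rceil-1$ derivatives, the last being Hölder of order $\beta-\lceil\beta\rceil+1$.
- **Case 3.** $\mathcal A$ is defined by the norm $\|a\|=\sum_{l\in\mathbb Z}|\hat a(l)|e^{r|l|^\gamma}$, where $r>0$ and $0<\gamma\le1$. If $\gamma<1$ we assume (D). If $\gamma=1$ we only assume that $\Delta$ is irrational and $b<\infty$.

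In each case $\mathcal A$ is complete, $\|a\|_\infty\le\|a\|$ and $\|a_1a_2\|\le C\|a_1\|\|a_2\|$.

Fix $\mu_0\in\mathbb R^p$ and $a_0\in\mathcal A$ with mean $\alpha_0>0$. For $0<\rho\le\alpha_0/2$ let
$$\Theta_\rho=\{\theta=(\mu,a):|\mu-\mu_0|\le\rho,\ \|a-a_0\|\le\rho\},\qquad\Theta=\Theta_{\alpha_0/2}.$$
The law of $(X_{t_1},\dots,X_{t_N})$ is denoted by $\mathbb P_\theta$.

Put $A(t)=\int_0^ta=\alpha t+f(t)$, so that $f$ is periodic, and put $Y_t=\int_0^tL+B^H_t$. The solution of (1.1) is
$$X_t=e^{A(t)}\int_0^te^{-A(u)}dY_u=\xi e^{A(t)}+R_t,\qquad R_t=\mu\cdot\Phi(t)+Z_t,\tag{2.1}$$
where $\xi=\int_0^\infty e^{-A(u)}dY_u$ and
$$\Phi(t)=-\int_t^\infty e^{A(t)-A(u)}\phi(u)\,du,\qquad Z_t=-\int_t^\infty e^{A(t)-A(u)}dB^H_u.$$
The function $\Phi$ is $1$-periodic. By (5.1), the Gaussian variables $\xi$ and $R_t$ satisfy
$$\mathbb E\xi^2\le C,\qquad\operatorname{Var}\xi\ge c,\qquad\sup_t\mathbb ER_t^2\le C.\tag{2.2}$$

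Let $\omega=e^{2\pi i\Delta}$, and define
$$P_m=\prod_{j=1}^m|1-\omega^j|,\qquad\Pi_m=\max_{0\le k\le m}\ \max_{|z|=1}\ \prod_{j=0}^{k-1}|1-z\omega^j|.$$
In Case 3 put $\Psi(m)=r(m/2)^\gamma-\log P_m$. The *horizon* is
$$T=T_n=\begin{cases}n&\text{in Case 1},\\[2pt] \frac{\beta+1}{\alpha_0}\log n&\text{in Case 2},\\[2pt] \max_{0\le m\le N}\min\{\Psi(m)/\alpha_0,\ (N-m)\Delta\}&\text{in Case 3}.\end{cases}\tag{2.3}$$

**Lemma 2.1.** *In Case 3, $\log\Pi_m=o(m^\gamma)$, and under (D) also $\log P_m=o(m^\gamma)$. If $\gamma<1$, then $T_n\sim\frac r{\alpha_0}(\frac n{2\Delta})^\gamma$. If $\gamma=1$, then*
$$\frac r{r+2\alpha_0\Delta}\le\liminf\frac{T_n}n\le\limsup\frac{T_n}n=\frac{r+2b}{r+2b+2\alpha_0\Delta}.\tag{2.4}$$
*In particular, $N$ and $\Pi_{3N}$ are $e^{o(T)}$ in Case 3.*

*Proof.* For $0<\eta<1$ let $\Lambda(x)=\log\max(|1-e^{2\pi ix}|,\eta)$. Its integral over a period lies in $[0,C\eta]$, and its variation is $2\log(2/\eta)$. By Koksma's inequality, with $D_m$ the discrepancy (see the Appendix),
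$$\sup_x\Big|\sum_{j<m}\Lambda(x+j\Delta)\Big|\le Cm\eta+2\log(2/\eta)\,mD_m.$$
Since $D_m\to0$ and $\eta$ is arbitrary, $\log\Pi_m=o(m)$. Under (D), take $\eta=m^{-2}$. The right-hand side is then at most $m^{o(1)}$, and for large $m$ the truncation affects no factor of $P_m$. This proves the first assertion.

As $P_m\le\Pi_m$, we have $\Psi(m)\ge r(m/2)^\gamma-o(N^\gamma)$ uniformly in $m\le N$. Under (D) there is equality up to $o(N^\gamma)$. For $\gamma<1$, this gives the upper bound on $T_n$, and the choice $m=N-\lceil N^{(1+\gamma)/2}\rceil$ gives the lower bound.

For $\gamma=1$ we use
$$\max_{0\le x\le N}\min\{\sigma x/\alpha_0,(N-x)\Delta\}=\frac{\sigma n}{\sigma+\alpha_0\Delta}.$$
Taking $\sigma=r/2$ gives the first inequality in (2.4). By (5.4), $\sigma=r/2+b$ equals $\limsup\Psi(m)/m$, which bounds the upper limit. The bound is reached along $N=m+\lceil\sigma m/(\alpha_0\Delta)\rceil$, where $m$ runs through a sequence with $\Psi(m)/m\to\sigma$. ∎

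The products $P_m$ can be exponentially small. The next lemma shows that extrapolation along the grid is nevertheless stable.

**Lemma 2.2.** *For $0\le j\le m$,*
$$P_m\le\Pi_mP_jP_{m-j}.\tag{2.5}$$
*Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $1,\omega,\dots,\omega^m$. Then, for $k\ge1$,*
$$\max_{|z|=1}|\ell_j(z)|\le\frac{\Pi_m^3}{P_m},\qquad\max\big(|\ell_j(\omega^{-k})|,|\ell_j(\omega^{m+k})|\big)\le\Pi_{m+k}^2.\tag{2.6}$$

*Proof.* By (5.3), $P_m/(P_jP_{m-j})$ is the modulus of a coefficient of $\prod_{k<m}(1-z\omega^k)$. Cauchy's estimate gives (2.5).

The denominator of $\ell_j$ has modulus $P_jP_{m-j}$. Its numerator consists of two runs of consecutive factors, each bounded by $\Pi_m$ on the unit circle. With (2.5), this gives the first bound in (2.6). Next,
$$|\ell_j(\omega^{-k})|=\frac{P_{k+j-1}}{P_{k-1}P_j}\cdot\frac{P_{k+m}}{P_{k+j}P_{m-j}}\le\Pi_{m+k}^2.$$
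The bound at $\omega^{m+k}$ follows by reversing the order of the nodes. ∎

We now show that any perturbation smaller than $e^{-\alpha_0T}$ can be imitated on the grid by a periodic function of small norm.

**Lemma 2.3.** *Fix $\varepsilon>0$. Let $d_0,\dots,d_N$ be real numbers with $\max|d_k|\le e^{-(1+\varepsilon)\alpha_0T}$. There is a smooth real $1$-periodic function $g$, with $g,g'\in\mathcal A$, such that*
$$\|g\|+\|g'\|+\sqrt N\,\|g\|_\infty+\sqrt N\max_{0\le k\le N}e^{\alpha_0t_k}|g(t_k)-d_k|\le e^{-cT}.\tag{2.7}$$

*Proof.* In Case 1 take $g=0$.

In Case 2, the points $t_0,\dots,t_N$ are separated modulo $1$ by $\sigma=\min_{1\le j\le N}\langle j\Delta\rangle\ge N^{-1-o(1)}$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Let $g$ be the periodization of $\sum_kd_k\chi((x-t_k)/\sigma)$. The bumps have disjoint supports. Hence $g(t_k)=d_k$ for all $k$, $\|g\|_\infty\le CN^{-\beta-1}$, and
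$$\|g\|+\|g'\|\le C\sigma^{-\beta-1}\max|d_k|\le N^{-\varepsilon(\beta+1)+o(1)}.$$

In Case 3, $g=0$ works if $n\le(1+\frac\varepsilon2)T+2\Delta$. Otherwise choose $k_0$ such that $0\le t_{k_0}-(1+\frac\varepsilon2)T\le2\Delta$ and $m=N-k_0=2M$ is even. Since $(N-m)\Delta>T$, definition (2.3) forces $\Psi(m)\le\alpha_0T$. Set
$$g(x)=\operatorname{Re}\sum_{j=0}^md_{k_0+j}\,\omega^{jM}z^{-M}\ell_j(z),\qquad z=e^{2\pi i(x-t_{k_0})}.$$
This trigonometric polynomial has degree at most $M$, and $g(t_k)=d_k$ for $k_0\le k\le N$. By (2.6) and Lemma 2.1,
$$\|g\|+\|g'\|\le CN^3e^{rM^\gamma}\frac{\Pi_N^3}{P_m}\max|d_k|\le e^{-\varepsilon\alpha_0T+o(T)}.$$
For $k<k_0$, (2.6) gives $|g(t_k)|\le(N+1)\Pi_N^2\max|d_j|$. Therefore $e^{\alpha_0t_k}|g(t_k)-d_k|\le e^{-\varepsilon\alpha_0T/2+o(T)}$, and (2.7) follows. ∎

In the opposite direction, the periodic part of the trend can be recovered from later grid points with accuracy $e^{-\alpha_0T}$.

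**Lemma 2.4.** *Fix $0<\varepsilon<1$. There are real numbers $v_j$, indexed by the integers with $\frac\varepsilon3T\le t_j\le n-(1-\varepsilon)T$, such that*
$$\sum v_j=1,\qquad\sum jv_j=0,\qquad\sum|v_j|\le e^{o(T)},$$
*and, for every $\theta\in\Theta$,*
$$\sup_x\Big|f(x)-\sum_jv_jf(x+t_j)\Big|\le e^{-\alpha_0T+o(T)}.\tag{2.8}$$

*Proof.* We construct $V(z)=1-\sum v_jz^j$ with a zero of order at least two at $z=1$. Let $J=\lfloor\varepsilon T/(2\Delta)\rfloor$.

In Case 1, $f=0$ and we take $V=(1-z^J)^2$.

In Case 2, put $\nu=\lceil\beta\rceil+1$. Let $q$ be the largest continued fraction denominator of $\Delta$ not exceeding $N/(2\nu)$. Then $\langle q\Delta\rangle\le2\nu/N$, and $q=N^{1-o(1)}$ by (D). Take $V=(1-z^q)^\nu$. The expression in (2.8) is a difference of order $\nu$ and step $\pm\langle q\Delta\rangle$ of $f\in C^{\beta+1}$. It is therefore at most $CN^{-\beta-1}$.

In Case 3, let $m$ attain the maximum in (2.3), so that $\Psi(m)\ge\alpha_0T$ and $t_m\le n-T$. Put $M=\lceil m/2\rceil$ and
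$$W(z)=\prod_{|l|\le M}(1-z\omega^l)=\sum_jW_jz^j.$$
This polynomial is real and vanishes at $\omega^l$ for $|l|\le M$. For $|l|>M$, (2.5) gives
$$|W(\omega^l)|=\frac{P_{|l|+M}}{P_{|l|-M-1}}\le P_{2M+1}\Pi_{2|l|}\le4P_m\Pi_{2|l|}.$$
Expanding $f$ in its Fourier series and using Lemma 2.1, we obtain
$$\sup_x\Big|\sum_jW_jf(x+t_j)\Big|\le CP_m\sup_{l>M}\Pi_{2l}e^{-rl^\gamma}\le e^{-\Psi(m)+o(T)}\le e^{-\alpha_0T+o(T)}.\tag{2.9}$$

Let $Q$ be the Taylor polynomial of degree $J-1$ of $1/((1-z)W(z))$ at $0$, and set $V=(1-z)WQ$. Then $V-1$ contains only powers $z^j$ with $J\le j\le J+m+2$, which lie in the required range. Since $W(1)=0$, the zero of $V$ at $1$ is at least double. By (5.3) and (2.5), the coefficients of $W$ and the first $J$ coefficients of $1/W$ are bounded by $\Pi_{3N}$. Hence the coefficient sequences of $(1-z)Q$ and $V$ have $\ell^1$ norm at most $e^{o(T)}$, and (2.8) follows from (2.9). ∎

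The last lemma of this section will provide a preliminary estimate of the growth rate.

**Lemma 2.5.** *Let $G(t)=c_0+\delta t+g(t)$, where $g$ is $1$-periodic, $g'\in\mathcal A$ and $\|g'\|\le C$. Suppose that $|G(t_k)|\le e^{-cN}$ for $N/2\le k\le N$. Then*
$$|\delta|+\sup g-\inf g\le N^{-2/3}.$$
*In Case 2 we also have $|\delta|\le N^{-\beta-2+o(1)}$.*

*Proof.* In Case 1, $g$ is constant and the claim is immediate. For the other cases put $x=t_{\lceil N/2\rceil}$.

In Case 2, take $\nu,q$ as in Lemma 2.4, and let $q'$ be the denominator preceding $q$. Let $\vartheta,\vartheta'$ be the differences between $q\Delta,q'\Delta$ and their nearest integers. Both have modulus $N^{-1+o(1)}$, and $\vartheta'/\vartheta\le-1$. The function
$$F(u)=c_0+\delta x+\delta q\Delta\,u/\vartheta+g(x+u)$$
differs from a polynomial of degree less than $\nu$ by at most $C|u|^{\beta+1}$. For $0\le j<\nu$, we have $F(j\vartheta)=G(x+jq\Delta)=O(e^{-cN})$. Lagrange extrapolation from these $\nu$ points gives $|F(\vartheta')|\le N^{-\beta-1+o(1)}$. On the other hand,
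$$|F(\vartheta')-G(x+q'\Delta)|=|\delta|\Delta\,|q\vartheta'/\vartheta-q'|\ge|\delta|\Delta q.$$
This proves the bound on $\delta$. It follows that $|c_0+g(t_k)|\le1/N$ for $N/2\le k\le N$. These points are $N^{-1+o(1)}$-dense modulo $1$ by the discrepancy bound, and $g$ is Lipschitz. The claim follows.

In Case 3, consider the periodic function $F(t)=G(t+\Delta)-G(t)$. Its Fourier coefficients are $\hat F(0)=\delta\Delta$ and $\hat F(l)=(\omega^l-1)\hat g(l)$ for $l\ne0$. Take $M=\lfloor N^{1/3}\rfloor$ and $m=2M$. For $|l|\le M$, write $\ell_{l+M}(z)=\sum_j\ell_{l+M,j}z^j$. Then
$$\sum_{j=0}^m\ell_{l+M,j}\,\omega^{Mj}F(x+t_j)=\hat F(l)e^{2\pi ilx}+\sum_{|k|>M}\hat F(k)e^{2\pi ikx}\ell_{l+M}(\omega^{k+M}).$$
Since $b<\infty$, we have $|1-\omega^j|\ge e^{-Cj}$, and so $P_m\ge e^{-Cm^2}$. By (2.6), the left-hand side is $O(e^{-cN})$ and the last sum is $O(e^{-cM^\gamma})$. Thus $|\hat F(l)|\le e^{-cM^\gamma}$ for $|l|\le M$.

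Consequently $\delta$ and the coefficients $\hat g(l)$ with $0<|l|\le M^{\gamma/2}$ are $O(e^{-cM^\gamma})$. The moduli of the coefficients with $|l|>M^{\gamma/2}$ sum to at most $C\exp(-rM^{\gamma^2/2})$. Both bounds decay faster than every power of $N$. ∎

## 3 Minimax lower bounds

The sampled process satisfies $X_{t_k}=\kappa_k(a)X_{t_{k-1}}+\eta_k(\theta)$, where
$$\kappa_k(a)=e^{A(t_k)-A(t_{k-1})},\qquad\eta_k(\theta)=\int_{t_{k-1}}^{t_k}e^{A(t_k)-A(u)}dY_u.$$
We need two lemmas. The first says that an approximate solution of this recursion has nearly the right law.

**Lemma 3.1.** *Let $\theta\in\Theta$. The covariance matrix of any finite number of the $\eta_k(\theta)$ is at least $cI$. Moreover, let $\hat X_0=0$ and let $\hat X=(\hat X_1,\dots,\hat X_N)$ be jointly Gaussian with $B^H$. Then*
$$d_{TV}(\operatorname{Law}\hat X,\mathbb P_\theta)^2\le C\sum_{k=1}^N\mathbb E\big(\hat X_k-\kappa_k(a)\hat X_{k-1}-\eta_k(\theta)\big)^2.\tag{3.1}$$

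*Proof.* Up to an additive constant, $\sum x_k\eta_k=\int\varphi\,dB^H$, where $\varphi(u)=x_ke^{A(t_k)-A(u)}$ on $(t_{k-1},t_k]$. Let $\chi_0\ge0$ be a nonzero smooth function supported in $(0,\Delta)$, and put $\chi=\sum x_k\chi_0(\cdot-t_{k-1})$. We use Parseval's identity, the Cauchy-Schwarz inequality, the spectral formula of the Appendix, and $|y|^{2H-1}\le1+y^2$. They give
$$c|x|^2\le\int\varphi\chi\le C\Big(\operatorname{Var}\int\varphi\,dB^H\Big)^{1/2}\Big(\int\chi^2+\chi'^2\Big)^{1/2}.$$
The last factor is at most $C|x|$, which proves the first assertion.

Let $\varepsilon^2$ denote the sum in (3.1). We may assume that it is small. The map $(x_k)\mapsto(x_k-\kappa_kx_{k-1})$, with $x_0=0$, is a bijection of $\mathbb R^N$. After applying it and standardizing $\eta$, we must compare a standard Gaussian vector $U$ with $U+U'$, where $(U,U')$ is Gaussian and $\mathbb E|U'|^2\le C\varepsilon^2$.

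By Bessel's inequality, the covariance of $U+U'$ is $I+E$, where $E$ has Hilbert-Schmidt norm at most $C\varepsilon$. If $e_j$ are the eigenvalues of $E$, the Kullback-Leibler divergence of $U+U'$ from $U$ is
$$\tfrac12|\mathbb EU'|^2+\tfrac12\sum_j\big(e_j-\log(1+e_j)\big)\le C\varepsilon^2.$$
Pinsker's inequality completes the proof. ∎

The second lemma shows that the drift after the horizon cannot be seen. The perturbation of $a$ that hides it depends on the random amplitude $\xi$, so we average over the size of this perturbation. We write $A_0(t)=\int_0^ta_0$.

**Lemma 3.2.** *Fix $\varepsilon,h_0>0$ and put $\tau=(1+2\varepsilon)T$. Let $x_n\to0$ in $\mathbb R^p$. Let $\psi=\psi_n$ be measurable, with $|\psi|\le1$ and $\psi=0$ on $[0,\tau]$. For $|h|\le h_0$ define $\mu_h=\mu_0+hx_n$ and*
$$Y^h_t=\int_0^t(\mu_h\cdot\phi-h\psi)+B^H_t,\qquad\eta^h_k=\int_{t_{k-1}}^{t_k}e^{A_0(t_k)-A_0(u)}dY^h_u,\quad k\ge1.$$
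*Let $S$ be uniform on $[-T,T]$ and independent of $B^H$. There are growth rates $a_s$, $|s|\le T$, and a measurable map $F$, none depending on $h$, such that $\sup_s\|a_s-a_0\|\to0$ and*
$$\sup_{|h|\le h_0}d_{TV}\Big(\frac1{2T}\int_{-T}^T\mathbb P_{(\mu_h,a_s)}\,ds,\ \operatorname{Law}F\big(S,(\eta^h_k)_{k\ge1}\big)\Big)\longrightarrow0.$$

*Proof.* Put $d_k=\int_0^{t_k}e^{-A_0}\psi$ for $0\le k\le\infty$. Then $|d_k|\le Ce^{-\alpha_0\tau}$, so Lemma 2.3 provides a function $g$. Set
$$a_s=a_0+\big(\log(1+sg)\big)'=a_0+\frac{sg'}{1+sg}.$$
By (2.7) and the algebra property of the norm, $\|a_s-a_0\|\le CTe^{-cT}$.

Let $X^h$ solve $dX^h=a_0X^hdt+dY^h$ with $X^h_0=0$, and let $\xi^h=\sum_{k\ge1}e^{-A_0(t_k)}\eta_k^h$. Both $(X^h_{t_k})$ and $\xi^h$ are fixed functions of the sequence $\eta^h$. Let $X,\xi,R$ be the objects in (2.1) for the parameter $(\mu_h,a_0)$. Then
$$X_{t_k}=X^h_{t_k}+he^{A_0(t_k)}d_k,\qquad\xi=\xi^h+hd_\infty.$$
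For $|s|\le T$, define
$$\hat X_k=X^h_{t_k}+(h+s\xi)e^{A_0(t_k)}d_k.\tag{3.2}$$
We have $\hat X_0=0$ and, for $0\le k\le N$,
$$\hat X_k=\xi e^{A_0(t_k)}\big(1+sg(t_k)\big)+R_{t_k}+s\xi e^{A_0(t_k)}\big(d_k-g(t_k)\big).$$

Now form $\hat X_k-\kappa_k(a_s)\hat X_{k-1}$. The first term cancels exactly. The second contributes
$$\eta_k(\mu_h,a_0)+\big(\kappa_k(a_0)-\kappa_k(a_s)\big)R_{t_{k-1}}.$$
By (2.2) and (5.1), this is within $CT\|g\|_\infty$ of $\eta_k(\mu_h,a_s)$ in $L^2$. The contribution of the third term has $L^2$ norm at most $CT\max_je^{\alpha_0t_j}|g(t_j)-d_j|$. Lemma 3.1 and (2.7) therefore give
$$d_{TV}(\operatorname{Law}\hat X,\mathbb P_{(\mu_h,a_s)})\le CTe^{-cT}.$$

Finally, substitute $S$ for $s$ in (3.2). Given $B^H$, the variables $h+S\xi$ and $S\xi^h$ are uniform on two intervals whose endpoints differ by at most $h_0(1+T|d_\infty|)\le2h_0$. Their conditional laws are thus at distance at most $\min\{1,C/(T|\xi^h|)\}$. The expectation of this bound tends to $0$ uniformly in $h$, because $\xi^h$ has a bounded density. So we may take
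$$F(S,\eta^h)=\big(X^h_{t_k}+S\xi^he^{A_0(t_k)}d_k\big)_{1\le k\le N}.\qquad∎$$

Define the local minimax risk
$$\mathcal R_n(\rho)=\inf_{\hat\mu}\sup_{\theta\in\Theta_\rho}\mathbb E_\theta|\hat\mu-\mu|^2,$$
where the infimum is over all estimators based on $X_{t_1},\dots,X_{t_N}$. For the exact constant we assume that
$$\text{the constant function }1\text{ belongs to the span of }\phi_1,\dots,\phi_p.\tag{A}$$
In that case $\bar\phi\cdot\phi=1$ and $|\bar\phi|=1$. The usual trigonometric basis and the basis of seasonal indicators both satisfy (A).

**Theorem 3.1.** *Assume $\frac12\le H<1$ and one of Cases 1–3. Let $0<\rho\le\alpha_0/2$.*

*(i) Under (A), $\ \liminf_nT_n^{2-2H}\mathcal R_n(\rho)\ge\lambda_H$.*

*(ii) For any basis and each $i$, $\ \liminf_nT_n\inf_{\hat\mu_i}\sup_{\Theta_\rho}\mathbb E_\theta(\hat\mu_i-\mu_i)^2>0$.*

*Proof.* (i) Let $\Upsilon$ be the function defined in the Appendix. Apply Lemma 3.2 with
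$$x_n=\tau^{H-1}\bar\phi,\qquad\psi(t)=\tau^{H-1}\big(1-\Upsilon(t/\tau)\big).$$
Then $Y^h_t=Y^0_t+h\tau^{H-1}\int_0^t\Upsilon(u/\tau)\,du$. As recalled in the Appendix, observing the whole of $Y^h$ is equivalent to observing one $\mathcal N(h,\lambda_H)$ variable.

Given $\hat\mu$, let $\hat h$ be $\tau^{1-H}\bar\phi\cdot(\hat\mu-\mu_0)$ truncated to $[-h_0,h_0]$. Then $|\hat h-h|\le\min(2h_0,\tau^{1-H}|\hat\mu-\mu_h|)$. For large $n$, all the parameters $(\mu_h,a_s)$ lie in $\Theta_\rho$. Averaging over $s$ and using Lemma 3.2, we get
$$\tau^{2-2H}\mathcal R_n(\rho)\ge\mathcal M(h_0)-o(1).$$
Here $\mathcal M(h_0)$ is the minimax quadratic risk for the mean of $\mathcal N(h,\lambda_H)$ when $|h|\le h_0$. It tends to $\lambda_H$ as $h_0\to\infty$. Let $n\to\infty$, then $h_0\to\infty$ and $\varepsilon\to0$.

(ii) Let $x_n$ be $\tau^{-1/2}$ times the $i$th unit vector, and let $\psi=\tau^{-1/2}\phi_i\mathbf 1_{(\tau,\infty)}$. The means of the sequences $\eta^{h_0}$ and $\eta^0$ differ by at most $Ch_0$ in $\ell^2$, with $C$ independent of $h_0$. Their common covariance is at least $cI$. For small $h_0$, their laws are therefore at total variation distance at most $\frac12$.

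The two corresponding mixtures in Lemma 3.2 are then at distance at most $\frac12+o(1)$, while their values of $\mu_i$ differ by $h_0\tau^{-1/2}$. The two-point inequality (5.5) gives the claim. ∎

We turn to the mean growth rate. Put $\delta_n=n^{-\beta-2}$ in Case 2, and $\delta_n=e^{-\alpha_0T_n}$ in Cases 1 and 3.

**Theorem 3.2.** *Assume $\frac12\le H<1$ and one of Cases 1–3. For every $\varepsilon>0$ and $0<\rho\le\alpha_0/2$,*
$$\liminf_n\ \inf_{\hat\alpha}\ \sup_{\Theta_\rho}\ \mathbb P_\theta\big(|\hat\alpha-\alpha|>\delta_n^{1+\varepsilon}\big)\ge\tfrac12.$$

*Proof.* Put $\delta=3\delta_n^{1+\varepsilon}$ and $d_k=-\delta t_k$. In all three cases, $n\delta\le e^{-(1+\varepsilon/2)\alpha_0T}$. Take $g$ from Lemma 2.3 and set $a_1=a_0+\delta+g'$. Then $a_1$ has mean $\alpha_0+\delta$, and $(\mu_0,a_1)\in\Theta_\rho$. Moreover,
$$\log\frac{\kappa_k(a_1)}{\kappa_k(a_0)}=\big(g(t_k)-d_k\big)-\big(g(t_{k-1})-d_{k-1}\big),$$
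and $\eta_k(\mu_0,a_1)-\eta_k(\mu_0,a_0)$ has $L^2$ norm at most $C(\delta+\|g\|_\infty)$.

Apply Lemma 3.1 with $\theta=(\mu_0,a_1)$, taking for $\hat X$ the sampled process with parameter $(\mu_0,a_0)$. Since $\mathbb E\hat X_k^2\le Ce^{2\alpha_0t_k}$, (2.7) yields
$$d_{TV}\big(\mathbb P_{(\mu_0,a_0)},\mathbb P_{(\mu_0,a_1)}\big)\le C\big(e^{-cT}+\sqrt N\delta\big)\longrightarrow0.$$
We conclude by (5.5). ∎

## 4 Attainment of the bounds

The estimators in this section use the space $\mathcal A$ and the centre $(\mu_0,a_0)$, as the local minimax problem allows. Fix $0<\varepsilon<1$ and $\rho\le\varepsilon\alpha_0/2$. Let
$$\Omega_n=\Big\{T^{-2}\le|\xi|\le T,\ \max_{k\le N}|R_{t_k}|\le T\Big\}.$$
By (2.2) and $T\ge c\log N$, its complement has probability $O(T^{-2})$.

Put $y_k=\log|X_{t_k}|$. On $\Omega_n$, for $\frac\varepsilon3T\le t_k\le n$, (2.1) shows that $X_{t_k}$ has the sign of $\xi$ and that
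$$\big|y_k-\log|\xi|-A(t_k)\big|\le CT^3e^{-\alpha t_k}.\tag{4.1}$$

Let $K=\lfloor(1-\varepsilon)T/\Delta\rfloor$. With the coefficients of Lemma 2.4, we remove the explosive trend by setting
$$\tilde R_k=X_{t_k}-\operatorname{sgn}(X_{t_N})\exp\Big(\sum_jv_jy_{k+j}\Big),\qquad1\le k\le K.$$

We also need an estimate of $\Phi$. Fix a sequence that is dense in $\mathbb R\times\{a:\|a-a_0\|\le\rho\}$ for the uniform norm. Let $(\tilde c,\tilde a)$ be its first element satisfying
$$\Big|y_k-\tilde c-\int_0^{t_k}\tilde a\Big|\le e^{-\alpha_0n/8}\qquad(N/2\le k\le N).$$
By (4.1), such an element exists on $\Omega_n$. If there is none, put $\tilde a=a_0$. Let $\tilde\alpha$ and $\tilde\Phi$ be the quantities $\alpha$ and $\Phi$ computed from $\tilde a$.

**Lemma 4.1.** *Uniformly over $\Theta_\rho$, on the event $\Omega_n$,*
$$\max_{1\le k\le K}|\tilde R_k-R_{t_k}|\le e^{-cT},\qquad\|\tilde\Phi-\Phi\|_\infty\le CN^{-2/3}.$$

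*Proof.* The coefficients $v_j$ reproduce affine functions of time. Hence (2.8) and (4.1) give
$$\Big|\sum_jv_jy_{k+j}-\log|\xi|-A(t_k)\Big|\le e^{o(T)}\big(e^{-\alpha_0T}+e^{-\alpha t_k-\alpha\varepsilon T/3}\big).$$
We have $|\xi|e^{A(t_k)}\le CTe^{\alpha t_k}$, and $\alpha t_k\le(1-\frac\varepsilon2)\alpha_0T$ for $k\le K$. Exponentiating proves the first bound.

For the second, apply Lemma 2.5 to $G(t)=\tilde c-\log|\xi|+\int_0^t(\tilde a-a)$. It gives $\big|\int_t^{t+u}(\tilde a-a)\big|\le(1+u)N^{-2/3}$ for $t,u\ge0$. The kernels defining $\Phi$ and $\tilde\Phi$ are at most $Ce^{-\alpha_0u/2}$ at lag $u$, so the bound follows. ∎

**Theorem 4.1.** *Assume (A) and one of Cases 1–3. If $\frac12<H<1$, then*
$$\lim_{\rho\downarrow0}\liminf_nT_n^{2-2H}\mathcal R_n(\rho)=\lim_{\rho\downarrow0}\limsup_nT_n^{2-2H}\mathcal R_n(\rho)=\lambda_H.\tag{4.2}$$
*If $H=\frac12$, then $\mathcal R_n(\rho)$ is of exact order $1/T_n$ for all small $\rho$.*

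*Proof.* By Theorem 3.1, only the upper bounds remain. If $H>\frac12$, choose a continuous positive probability density $w$ on $[0,1]$ whose energy, defined in the Appendix, satisfies $\mathcal E(w)\le\lambda_H+\varepsilon$. If $H=\frac12$, take $w=1$. Put $w_k=w(k/K)/K$ and
$$\tilde\mu=\Big(\sum_{k=1}^Kw_k\tilde\Phi(t_k)\tilde\Phi(t_k)^T\Big)^{-1}\sum_{k=1}^Kw_k\tilde\Phi(t_k)\tilde R_k.$$
Let $\hat\mu$ be the projection of $\tilde\mu$ on the ball $|\mu-\mu_0|\le\rho$, with $\hat\mu=\mu_0$ if $\tilde\mu$ is undefined. The complement of $\Omega_n$ contributes $O(T^{-2})$ to its risk.

It suffices to bound the risk along an arbitrary sequence $\theta_n\in\Theta_\rho$. By the Arzelà-Ascoli theorem, we may assume that the growth rates converge uniformly to some $a_*$. The functions $\Phi$ then converge uniformly to the corresponding $\Phi_*$. Since $\Phi_*'=a_*\Phi_*+\phi$ almost everywhere, the components of $\Phi_*$ are linearly independent.

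The points $(k/K,t_k\bmod1)$, $1\le k\le K$, become equidistributed in $[0,1]^2$ by Weyl's theorem. Therefore
$$\Sigma_n:=\sum_{k=1}^Kw_k\Phi(t_k)\Phi(t_k)^T\longrightarrow\Sigma:=\int_0^1\Phi_*\Phi_*^T,$$
and $\Sigma$ is invertible. Put $U_n=\sum_{k=1}^Kw_k\Phi(t_k)Z_{t_k}$. By (2.1) and Lemma 4.1, on $\Omega_n$,
$$\tilde\mu-\mu=\Sigma_n^{-1}U_n+O\Big(e^{-cT}+N^{-2/3}\Big(1+\frac1K\sum_{k=1}^K|Z_{t_k}|\Big)\Big).\tag{4.3}$$
As $T\le n$, the remainder is $o(T^{-1/2})$ in $L^2$.

If $H=\frac12$, then $|\operatorname{Cov}(Z_t,Z_{t'})|\le Ce^{-\alpha|t-t'|}$. Hence $\mathbb E|U_n|^2\le C/T$, which is the required bound.

Suppose that $H>\frac12$. The kernel defining $Z_t$ decays exponentially, and by (A) its integral is $\bar\phi\cdot\Phi(t)$. It follows from (5.1) that, uniformly as $|t-t'|\to\infty$,
$$\operatorname{Cov}(Z_t,Z_{t'})=H(2H-1)|t-t'|^{2H-2}\Big[\big(\bar\phi\cdot\Phi(t)\big)\big(\bar\phi\cdot\Phi(t')\big)+o(1)\Big].$$
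Consider the double sum giving $t_K^{2-2H}\operatorname{Cov}(U_n)$, and fix $\eta>0$. The pairs with $|k-k'|\le\eta K$ contribute $O(\eta^{2H-1})+o(1)$. Equidistribution applies to the other pairs. Letting $n\to\infty$ and then $\eta\to0$, we obtain
$$t_K^{2-2H}\operatorname{Cov}(U_n)\longrightarrow\mathcal E(w)\,\Sigma\bar\phi\bar\phi^T\Sigma.$$
Together with (4.3) and $|\bar\phi|=1$, this gives
$$\limsup_nT^{2-2H}\mathcal R_n(\rho)\le(1-\varepsilon)^{2H-2}(\lambda_H+\varepsilon)\qquad\text{for }\rho\le\varepsilon\alpha_0/2.$$
Since $\varepsilon$ is arbitrary, (4.2) follows. ∎

For analytic growth rates, (2.4) and (4.2) show that a step with $0<b<\infty$ gives a strictly smaller minimax constant along a subsequence. An arithmetic condition is therefore necessary for the second row of the table in Section 1.

**Theorem 4.2.** *Assume $\frac12\le H<1$ and one of Cases 1–3, with (D) in Case 3. For $0<\varepsilon<1$ and $\rho\le\varepsilon\alpha_0/2$, there are estimators $\hat\alpha$ such that*
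$$\sup_{\Theta_\rho}\mathbb P_\theta\big(|\hat\alpha-\alpha|>\delta_n^{1-\varepsilon}\big)\longrightarrow0.$$

*Proof.* We work on $\Omega_n$ and use $\alpha\ge(1-\frac\varepsilon2)\alpha_0$. In Case 1, take $\hat\alpha=(y_N-y_{N-1})/\Delta$ and apply (4.1). In Case 2, take $\hat\alpha=\tilde\alpha$ and apply Lemma 2.5.

In Case 3, let $W$ and $M$ be as in Lemma 2.4. Put $k=N-2M-1$, so that $t_k\ge T-2\Delta$, and set
$$\hat\alpha=\frac1{\Delta W'(1)}\sum_jW_jy_{k+j}.$$
Here $W(1)=0$, and $|W'(1)|=P_M^2=e^{o(T)}$ by Lemma 2.1. From (2.9) and (4.1),
$$|\hat\alpha-\alpha|\le e^{o(T)}\big(e^{-\alpha_0T}+e^{-\alpha T}\big)\le\delta_n^{1-\varepsilon}.\qquad∎$$

Finally, we check that the loss disappears when the trajectory is observed continuously.

**Theorem 4.3.** *Assume $\frac12<H<1$ and (A), and let $\mathcal A$ be any of the three spaces above. If estimators may use $\{X_t,\,t\le n\}$, then (4.2) holds with $T_n=n$. Moreover, $\log|X_n/X_{n-1}|-\alpha=O_{\mathbb P}(e^{-\alpha n})$.*

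*Proof.* For the lower bound, keep $a=a_0$ and define $\mu_h$ and $Y^h$ as in Theorem 3.1(i), with $\tau=n$. Since $\psi=0$ on $[0,n]$, the trajectory is a fixed function of $Y^h$, and the same comparison with $\mathcal N(h,\lambda_H)$ applies.

For the upper bound, choose any step satisfying (D) and repeat the proof of Theorem 4.1 with $T=n$. The only change is to replace $\sum_jv_jy_{k+j}$ by
$$2\log|X_{t_k+J}|-\log|X_{t_k+2J}|,\qquad J=\lfloor\varepsilon n/2\rfloor,$$
and to include the times $t_k+J$ and $t_k+2J$ in $\Omega_n$. Because $J$ is an integer, this expression reproduces $f$ exactly, so Lemma 4.1 remains valid.

The last assertion follows from (2.1) and $A(n)-A(n-1)=\alpha$. ∎

## 5 Appendix

**Wiener integrals** (see [16]). For $H>\frac12$,
$$\mathbb E\Big[\int\varphi\,dB^H\int\chi\,dB^H\Big]=H(2H-1)\iint\varphi(u)\chi(u')|u-u'|^{2H-2}du\,du'.\tag{5.1}$$
For $H=\frac12$, (5.1) is read with $\int\varphi\chi$ on the right. In both cases, for bounded $\varphi$ with compact support, the variance of $\int\varphi\,dB^H$ equals $c_H\int|\hat\varphi(y)|^2|y|^{1-2H}dy$, with $c_H>0$.

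**The constant $\lambda_H$** (see [15]). Let $H>\frac12$, and let $w_*$ be the probability density on $[0,1]$ proportional to $(x(1-x))^{1/2-H}$. The function
$$\Upsilon(x):=\frac{H(2H-1)}{\lambda_H}\int_0^1w_*(y)|x-y|^{2H-2}dy\tag{5.2}$$
equals $1$ on $[0,1]$. It decreases on $[1,\infty)$, so $0\le\Upsilon\le1$.

It follows that the energy $\mathcal E(w):=\operatorname{Var}\int_0^1w\,dB^H$ satisfies $\mathcal E(w_*)=\lambda_H$. Truncating and normalizing $w_*$ gives continuous positive densities with energy arbitrarily close to $\lambda_H$. For $H=\frac12$, put $w_*=1$ and $\Upsilon=\mathbf 1_{[0,1]}$.

The variable $\zeta=\tau^{-H}\int_0^\tau w_*(u/\tau)\,dB^H_u$ has variance $\lambda_H$, and
$$\operatorname{Cov}(B^H_t,\zeta)=\lambda_H\tau^{H-1}\int_0^t\Upsilon(u/\tau)\,du.$$
By the Cameron-Martin theorem, shifting $B^H$ by $h\tau^{H-1}\int_0^\cdot\Upsilon(u/\tau)\,du$ has likelihood ratio $\exp\{(h\zeta-h^2/2)/\lambda_H\}$. Thus $\zeta$ is sufficient for $h$, and its law after the shift is $\mathcal N(h,\lambda_H)$.

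**Gaussian binomial coefficients** ([3, Theorem 3.3]). As power series in $z$,
$$\prod_{k=0}^{m-1}(1-z\omega^k)=\sum_{j=0}^m(-1)^j\omega^{j(j-1)/2}\binom mj_{\!\omega}z^j,\qquad\prod_{k=0}^{m-1}\frac1{1-z\omega^k}=\sum_{j\ge0}\binom{m+j-1}j_{\!\omega}z^j.\tag{5.3}$$
For irrational $\Delta$, the modulus of $\binom mj_\omega$ is $P_m/(P_jP_{m-j})$.

**Irrational rotations** (see [12, Chapter 2]). Let $D_m$ be the discrepancy of $\{j\Delta\bmod1:0\le j<m\}$ with respect to arcs. For irrational $\Delta$, $D_m\to0$. Under (D), $D_m\le m^{-1+o(1)}$. Koksma's inequality states that the average of a periodic function over any translate of these points differs from its integral by at most $D_m$ times its variation.

If $q_j$ are the continued fraction denominators of $\Delta$, the errors of $q_j\Delta$ from the nearest integer eventually alternate in sign, decrease in modulus, and have modulus less than $1/q_{j+1}$. Under (D), it follows that $q_{j+1}=q_j^{1+o(1)}$.

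A theorem of Hardy and Littlewood [10] states that, for irrational $\Delta$,
$$\liminf_mP_m^{1/m}=\liminf_m|1-\omega^m|^{1/m}=e^{-b}.\tag{5.4}$$

**The two-point inequality** (see [19, Chapter 2]). If $|z_0-z_1|>2\delta$, then for any two probability measures $Q_0,Q_1$ and any statistic $\hat z$,
$$\max_{j=0,1}Q_j(|\hat z-z_j|>\delta)\ge\tfrac12\big(1-d_{TV}(Q_0,Q_1)\big).\tag{5.5}$$
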